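# BEST GAIN AND STOPPING TIME IN HINDSIGHT FOR A CONSTANT-GAIN LINEAR STOCHASTIC GRADIENT ALGORITHM: THE CRITICAL DIMENSION IS FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run the $d$-dimensional algorithm
$$\theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\varepsilon\,[a_{n+1}-(\theta_n^\varepsilon)^\top X_{n+1}]X_{n+1}$$
on one record of regression data, with every gain $\varepsilon$ for which no step overshoots. We study the least distance $D_N$ from the true parameter to any estimate produced up to time $N$. The regressors are stationary and weakly dependent, with all moments finite. The noise is i.i.d., independent of the regressors, and has a bounded, exponentially decaying density. The initial error is almost surely not parallel to a regressor. For every $d\ge2$ we find the exact order of $D_N$ in probability, and an integral test for its almost-sure lower envelope. In probability, $D_N$ is of smaller order than the least-squares error $N^{-1/2}$ if and only if $d\le5$. For $d=5$, $(N\log N)^{1/2}D_N$ has a Rayleigh limit law, and the best gain is $N^{-\tau}$ with $\tau$ asymptotically uniform on $[1/2,1]$.

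**Key words.** stochastic gradient algorithm, hitting probabilities, critical dimension, integral test, Wiener sausage

**AMS subject classifications.** 60F05, 60F15, 62L20, 93E10

## 1. Introduction.

Consider the constant-gain algorithm
$$\theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\varepsilon\,[a_{n+1}-(\theta_n^\varepsilon)^\top X_{n+1}]X_{n+1},\qquad \theta_0^\varepsilon=\theta_*\in\mathbb R^d\ \text{nonrandom},\tag{1.1}$$
driven by regression data $a_n=\bar\theta^\top X_n+e_n$. Joslin and Heunis [14] fix one sample path of the data and let the gain vary. Their functional law of the iterated logarithm identifies the largest deviations of the estimates from the limiting ODE, over a horizon $T/\varepsilon$, as $\varepsilon\searrow0$. It thus describes the gains which are unluckiest for the data at hand.

In classical probability the law of the iterated logarithm has a counterpart for small values: the test of Dvoretzky and Erdős [7], which says how close a random walk comes to the origin. Unlike the law of the iterated logarithm, it depends strongly on the dimension. This suggests asking about the luckiest gains in (1.1). *If we try every gain and every stopping time on the same $N$ observations, how close do we come to $\bar\theta$?* Put
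$$D_N\triangleq\min\{|\theta_n^\varepsilon-\bar\theta|:\ 1\le n\le N,\ 0\le\varepsilon\le 1/M_n\},\qquad M_n\triangleq\max\{1,|X_1|^2,\dots,|X_n|^2\}.\tag{1.2}$$
The restriction on $\varepsilon$ is the usual one which prevents a step from overshooting (see [11]). The minimizing pair depends on $\bar\theta$, so it does not define an estimator. Rather, $D_N$ is a floor for all methods of selecting a gain and a stopping time, and it is the number reported by a simulation which tunes both against the known truth.

Two benchmarks are familiar. Balancing the transient against the noise with a nonrandom gain leaves an error of order $(\log N/N)^{1/2}$, while least squares attains $N^{-1/2}$. Under the conditions of section 2 we show that $D_N$ has the following order $\rho_N$ in probability. The exponent $\gamma$ will appear in the integral test.

| $d$ | $\rho_N$ | $\gamma$ | order of the best gain |
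|---|---|---|---|
| $2$ | $N^{-3/2}(\log N)^{1/2}$ | $1$ | $N^{-1}\log N$ |
| $3$ | $N^{-1}(\log N)^{1/2}$ | $2$ | $N^{-1}\log N$ |
| $4$ | $N^{-2/3}$ | $3/2$ | $N^{-2/3}$ |
| $5$ | $(N\log N)^{-1/2}$ | $2$ | $N^{-\tau}$, $\tau$ uniform on $[1/2,1]$ |
| $\ge6$ | $N^{-1/2}(\log N)^{\frac{d-5}{2(d-3)}}$ | $d-3$ | $N^{-1}\log N$ |

Hindsight therefore beats least squares exactly up to dimension five. In dimensions four and five it does so with gains far larger than those which minimize the mean-square error.

We know of no earlier treatment of this question. Work on (1.1) since [14] includes expansions of the stationary error [6], Gaussian limits with dependent regressors [16], and strong Gaussian approximations of whole trajectories [15]. These concern one gain at a time, or a pair of gains. Studies of optimal tuning and early stopping, such as [13] and [20], compare risks, and do not consider the realized minimum over a continuum of gains. The closest probabilistic results are hitting estimates for anisotropic Gaussian fields [3], [12], whose scheme of covering and second moments we follow. They do not apply directly. Our field need not be Gaussian, its parameter set contains a growing number of scales, and for $d\le4$ the discreteness of time affects the answer.

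Our main tool is a two-gain, complex form of the energy relation for (1.1), whose usual form underlies [11]. It shows that, for small gains, the covariance across gains does not depend on the regressors. The limiting covariance is the one known from the real zeros of random polynomials [5]. For $d=5$ we also use the double-sum method of Pickands [18].

Section 2 gives the conditions. Section 3 states the results and reduces two of them to a hitting estimate and a counting estimate, which are proved in sections 4 and 5. The limit law is proved in section 6. Section 7 contains the proofs of the lemmas, and section 8 lists the results that we quote.

## 2. Conditions.

*Notation* 2.1. We write $|\cdot|$ for the Euclidean and operator norms, and also for Lebesgue measure. Put $R_n\triangleq X_nX_n^\top$ and $v\triangleq\theta_*-\bar\theta$. A pair $(n,\varepsilon)$ is *admissible* if $0\le\varepsilon\le1/M_n$, and $(\hat n_N,\hat\varepsilon_N)$ is any measurable minimizer in (1.2). We write $\xi_N\asymp_Pc_N$ when both $\xi_N/c_N$ and $c_N/\xi_N$ are bounded in probability as $N\to\infty$.

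**(C1)** $\{X_n\}$ is strictly stationary and ergodic with all moments finite, and $\bar R\triangleq ER_1$ is positive definite. For each $p\ge2$ there is a $C_p$ such that
$$\Big\|\sum_{j=1}^k(R_j-\bar R)\Big\|_p\le C_pk^{1/2}\qquad\forall\,k\ge1.$$

**(C2)** $a_n=\bar\theta^\top X_n+e_n$, where $\{e_n\}$ is i.i.d. and independent of $\{X_n\}$. The noise has mean zero, variance $\sigma^2$, and a density satisfying $f(x)\le Ke^{-|x|/K}$ for some $K$.

**(C3)** $d\ge2$ and $P[v\in\operatorname{span}(X_1)]=0$.

*Remark* 2.2. The moment bound in (C1) holds for the geometrically $L$-mixing regressors of [14], by an inequality of Gerencsér [8]. The regressors may be unbounded or discrete. Condition (C2) covers Gaussian, Laplace and uniform noise, and is more restrictive than the conditions on $\{a_n\}$ in [14]. Condition (C3) prevents an exact hit in the first few steps. It holds if $v\neq0$, $d\ge2$ and $X_1$ has a density.

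## 3. The main results.

Let $\rho_N$ and $\gamma$ be as in the table of section 1.

**THEOREM 3.1.** *Suppose* (C1)–(C3). *Then $D_N\asymp_P\rho_N$. Moreover, $\hat\varepsilon_N\asymp_PN^{-2/3}$ if $d=4$, and $\hat\varepsilon_N\asymp_PN^{-1}\log N$ if $d\notin\{4,5\}$.*

**THEOREM 3.2.** *Suppose* (C1)–(C3), *and let $g$ be positive and nonincreasing. Then*
$$P[D_N\le g(N)\rho_N\ \text{infinitely often}]=\begin{cases}0&\text{if }\sum_Ng(N)^\gamma/N<\infty,\\ 1&\text{if }\sum_Ng(N)^\gamma/N=\infty.\end{cases}$$

For a unit vector $u\in\mathbb R^5$ define the capacity
$$\kappa(u)\triangleq\inf\Big\{\tfrac12\int_{u^\perp}(\nabla\varphi)^\top\bar R\,\nabla\varphi:\ \varphi\in C_c^\infty(u^\perp),\ \varphi\ge1\text{ on the unit ball of }u^\perp\Big\}.$$
Let $\bar\kappa$ be its average over the unit sphere, and put $\bar c\triangleq2\bar\kappa/(3\pi^3)$. If $\bar R=I$, then $\bar\kappa=2\pi^2$ and $\bar c=4/(3\pi)$.

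**THEOREM 3.3** (proved in section 6). *Suppose* (C1)–(C3) *with $d=5$. Then*
$$\Big(\frac{\sqrt{N\log N}\,D_N}{\sigma},\ \frac{\log(1/\hat\varepsilon_N)}{\log N}\Big)\Longrightarrow(\zeta,\tau),$$
*where $\zeta$ and $\tau$ are independent, $P[\zeta>x]=e^{-\bar cx^2}$ for $x\ge0$, and $\tau$ is uniform on $[1/2,1]$.*

*Remark* 3.4. By Theorem 3.1, $\sqrt N D_N$ tends in probability to $0$ for $2\le d\le5$, and to $\infty$ for $d\ge6$. Theorem 3.2 reveals a second threshold. Taking $g(N)$ proportional to $N^{-1/2}/\rho_N$, we find that $\liminf\sqrt ND_N=0$ a.s. for $d=6,7$, whereas $\sqrt ND_N\to\infty$ a.s. for $d\ge8$.

*Remark* 3.5. The rates can be anticipated as follows. After the transient, the error at gain $\varepsilon$ has size $\sqrt\varepsilon$. It moves by about $\varepsilon\sqrt k$ in $k$ steps, and by about $\delta\sqrt\varepsilon$ when the gain changes by a fraction $\delta$. At resolution $\rho$, therefore, the gains in $[\varepsilon,2\varepsilon]$ offer $N\min\{1,\varepsilon^2/\rho^2\}\sqrt\varepsilon/\rho$ distinct trials, each with chance $(\rho/\sqrt\varepsilon)^d$. The expected number of successes is $N\psi(\varepsilon,\rho)$, where
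$$\psi(\varepsilon,\rho)\triangleq\min\{\rho^{d-1}\varepsilon^{(1-d)/2},\ \rho^{d-3}\varepsilon^{(5-d)/2}\}.$$
For $d=5$ the second expression does not involve $\varepsilon$, so all scales of gain below $\rho$ contribute equally.

*Notation* 3.6. By scaling we take $\sigma=1$. From now on we fix a path of the regressors outside a null set, and $P$, $E$ refer to the noise alone. The theorems then follow unconditionally by Fubini's theorem and Fatou's lemma. Positive constants $c,C$, and the meaning of "large $N$", may depend on this path. For complex $z$ put
$$\Phi_{n,m}(z)\triangleq(I-zR_n)\cdots(I-zR_{m+1}),\qquad u_{n,j}(z)\triangleq\Phi_{n,j}(z)X_j,\qquad Z_{n,m}(z)\triangleq z\sum_{j=m+1}^nu_{n,j}(z)e_j.$$
With $Z_n\triangleq Z_{n,0}$, the error $\theta_n^z-\bar\theta$ is
$$Y_n(z)\triangleq\Phi_{n,0}(z)v+Z_n(z).$$
For a pair $\alpha=(n,\varepsilon)$ we write $Y_\alpha=Y_n(\varepsilon)$. A set of pairs is *hit* at radius $\rho$ if $|Y_\alpha|\le\rho$ for some admissible $\alpha$ in it.

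**LEMMA 3.7** (proved in section 7). (i) *$D_N>0$ a.s. for each $N$.* (ii) *There is an $a>0$ such that, a.s. for all large $N$, we have $|Y_n(\varepsilon)|\ge N^{-1/3}$ whenever $n\le N$ and $0\le\varepsilon\le aN^{-1}\log N$.*

**THEOREM 3.8** (proved in section 4). *There are $\delta_0,C>0$ such that, for large $N$, $aN^{-1}\log N\le\varepsilon\le1$ and $0<\rho\le\delta_0\sqrt\varepsilon$,*
$$P\big[(N/2,N]\times[\varepsilon,2\varepsilon]\text{ is hit at radius }\rho\big]\le CN\psi(\varepsilon,\rho).$$

**THEOREM 3.9** (proved in section 5). *Fix $A\ge1$. For large $N$ and $(\log N)^{-2}\le x\le A$ there is a random variable $S_N=S_N(x)\ge0$, with mean $\mu_N$, such that $S_N>0$ implies $D_N\le x\rho_N$, and*
$$\mu_N\ge c\min\{x^\gamma,x^{1/2}\},\qquad ES_N^2\le(1+o(1))\mu_N^2+C\mu_N,$$
$$E[S_N(x)S_{N'}(x')]\le(1+o(1))\mu_N\mu_{N'}\qquad\forall\,N'\ge4N.$$
*Here $o(1)\to0$ as $N\to\infty$, uniformly in $x,x',N'$, and $c,C$ do not depend on $A$.*

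*Proof of Theorem* 3.1. Theorem 3.9 and Chebyshev's inequality give
$$\limsup_NP[D_N>x\rho_N]\le Cx^{-1/2}\qquad\forall\,x\ge1.$$

For the other direction, note that $\rho_N=o((\log N/N)^{1/2})$. Sum Theorem 3.8 over $\varepsilon=2^jaN^{-1}\log N\le1$. The sum is dominated by the smallest gains if $d\notin\{4,5\}$, and by $\varepsilon\approx\rho$ if $d=4$. If $d=5$ it has $O(\log N)$ terms, each at most $CN\rho^2$. In every case, for fixed $A$, large $N$ and $\rho\le A\rho_N$,
$$P\big[(N/2,N]\times[aN^{-1}\log N,1]\text{ is hit at radius }\rho\big]\le C(\rho/\rho_N)^\gamma.\tag{3.1}$$

Now take $\rho=x\rho_N$, and split the times into blocks $(N_i/2,N_i]$, where $N_i=\lfloor2^{-i}N\rfloor$. By Lemma 3.7(i), times below a fixed $n_0$ produce a hit with probability $o(1)$. By Lemma 3.7(ii), the probability that some block with $N_i\ge n_0$ is hit at a gain below $aN_i^{-1}\log N_i$ is small when $n_0$ is large, uniformly in $N$. Since $\rho_N/\rho_{N_i}\le2^{-i/4}$ for these blocks, (3.1) gives
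$$\limsup_NP\big[D_{N_i}\le x\rho_N\big]\le Cx^\gamma2^{-i\gamma/4}\qquad\forall\,i\ge0.\tag{3.2}$$
With $i=0$ this completes the proof that $D_N\asymp_P\rho_N$. With $i$ large it shows that $\hat n_N\asymp_PN$.

To locate $\hat\varepsilon_N$ it thus suffices to consider a fixed $x$ and finitely many blocks. If $d\notin\{4,5\}$, gains below $aN^{-1}\log N$ are excluded by Lemma 3.7(ii), and gains above $LN^{-1}\log N$ contribute $O(L^{-1/2})$ to the sum in (3.1). If $d=4$, gains outside $[L^{-1}N^{-2/3},LN^{-2/3}]$ contribute $O(L^{-1/2})$. Let $L\to\infty$. ∎

*Proof of Theorem* 3.2. Suppose the series converges and $D_N\le g(N)\rho_N$ infinitely often. By Lemma 3.7(i), $\hat n_N\to\infty$ along these $N$. Since $g(N)\rho_N$ is eventually nonincreasing, infinitely many of the time blocks $(2^{i-1},2^i]$ are hit at radius $Cg(2^{i-1})\rho_{2^i}$. This has probability zero, by Lemma 3.7(ii), (3.1) and the Borel–Cantelli lemma.

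Suppose the series diverges. We may assume $g\le1$. Discard the indices $i$ for which $g(4^i)<(\log4^i)^{-2}$. As $\gamma\ge1$, the sum of $g(4^i)^\gamma$ over the remaining indices still diverges. Let $S$ be the sum of $S_{4^i}(g(4^i))$ over the remaining $i\in[i_0,i_1]$. Theorem 3.9 gives $ES\to\infty$ as $i_1\to\infty$, and
$$ES^2\le(1+\eta_{i_0})(ES)^2+C\,ES,\qquad\text{where }\eta_{i_0}\to0\text{ as }i_0\to\infty.$$
Since $P[S>0]\ge(ES)^2/ES^2$, the probability that $D_N\le g(N)\rho_N$ for some $N\ge4^{i_0}$ is at least $(1+\eta_{i_0})^{-1}$. Let $i_0\to\infty$. ∎

## 4. Proof of Theorem 3.8.

Let $\mathcal D_\varepsilon\triangleq\{z\in\mathbb C:|z-\varepsilon|\le\varepsilon/2\}$, and let $b(t)\triangleq e^{-t\bar R}v$ be the error of the limiting ODE.

**LEMMA 4.1** (proved in section 7). *For all $z,w\in\mathbb C$ and $m\le n$,*
$$I-\Phi_{n,m}(z)\Phi_{n,m}(w)^\top=\sum_{j=m+1}^n(z+w-zw|X_j|^2)\,u_{n,j}(z)u_{n,j}(w)^\top.\tag{4.1}$$
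*If $(n,\varepsilon)$ is admissible and $z\in\mathcal D_\varepsilon$, then $|\Phi_{n,m}(z)|\le1$, $E|Z_{n,m}(z)|^2\le3d\varepsilon$, and*
$$\operatorname{cov}Z_{n,m}(\varepsilon)\ge\tfrac\varepsilon2\big(I-\Phi_{n,m}(\varepsilon)\Phi_{n,m}(\varepsilon)^\top\big).\tag{4.2}$$

Call an admissible pair $(m,\varepsilon)$ *settled* if $|\Phi_{m,0}(\varepsilon)|\le1/2$ and $|\Phi_{m,0}(z)v-b(mz)|\le\sqrt\varepsilon$ on $\mathcal D_\varepsilon$. For such a pair, $\operatorname{cov}Y_m(\varepsilon)\ge(3\varepsilon/8)I$.

**LEMMA 4.2** (proved in section 7). *For almost every path of the regressors there are a $\lambda>0$ and a set $\mathcal T$ of integers, with at least $cN$ elements in $(N/2,N]$ for large $N$, such that the following hold. Throughout, $\eta\in(0,1)$ is arbitrary but fixed, $(n,\varepsilon)$ is admissible, $m\le n$, and $z\in\mathcal D_\varepsilon$.*

(i) *$\sum_{j\le n}|X_j|^2\le Cn$, $M_n=o(n^\eta)$, and $|\sum_{m<j\le n}(R_j-\bar R)|\le C_\eta n^\eta(n-m)^{1/2}$.*

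(ii) *$|\Phi_{n,0}(z)|\le Ce^{-\lambda\varepsilon n}$. If $m,n\in\mathcal T$, then $|\Phi_{n,m}(z)|\le e^{-\lambda\varepsilon(n-m)}$.*

(iii) *The last bound also holds if $N$ is large, $n\le N$, $n-m\ge N^\eta$ and $\varepsilon\le N^{-\eta}$.*

(iv) *For any fixed $a>0$ and large $N$, the pair $(n,\varepsilon)$ is settled if $N/2<n\le N$ and $\varepsilon\ge aN^{-1}\log N$.*

By (ii) there is an $a_1\ge1$ such that, for large $N$, admissible $(n,\varepsilon)$ and $z\in\mathcal D_\varepsilon$,
$$(1+|v|)\,|\Phi_{n,0}(z)|+|b(nz)|\le N^{-1}\qquad\text{when }n\varepsilon\ge a_1\log N.\tag{4.3}$$

**LEMMA 4.3** (proved in section 7). *Let $\xi=\sum_jw_je_j\in\mathbb R^m$ and $\ell=\sum_jc_je_j\in\mathbb C^d$ be finite sums with nonrandom coefficients, and let $\Sigma=\operatorname{cov}\xi$ be nonsingular.*

(i) *For $p\ge0$ and Borel $B\subset\mathbb R^m$ we have $E|\ell|^p\le C(E|\ell|^2)^{p/2}$ and*
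$$E\big[|\ell|^p;\ \xi\in B\big]\le C\,(E|\ell|^2)^{p/2}\,|B|\,(\det\Sigma)^{-1/2},$$
*where $C$ depends only on $p,m,d$ and $f$.*

(ii) *As $\max_j|\Sigma^{-1/2}w_j|\to0$, the density of $\Sigma^{-1/2}\xi$ converges uniformly to the standard normal density.*

*Hitting a cell.* Fix $\Lambda\ge1$. A *cell* is a set $\{m,\dots,m'\}\times[\varepsilon,\varepsilon']$ whose *corner* $\alpha=(m,\varepsilon)$ is settled, and for which
$$\sum_{m<j\le m'}|X_j|^2\le\Lambda\rho^2/\varepsilon^2,\qquad\varepsilon'-\varepsilon\le\Lambda\rho\sqrt\varepsilon,\qquad\sup_{\varepsilon\le s\le\varepsilon'}|b(ms)-b(m\varepsilon)|\le\Lambda\rho.$$
We suppose that $\delta\triangleq\rho/\sqrt\varepsilon$ is small enough in terms of $\Lambda$, and allow constants to depend on $\Lambda$. Put $W(z)\triangleq Y_m(z)-b(mz)$ and
$$U\triangleq1+\frac1{2\pi\sqrt\varepsilon}\int_0^{2\pi}\big|W(\varepsilon+\tfrac\varepsilon2e^{it})\big|\,dt+\frac\varepsilon\rho\max_{m\le n\le m'}\Big|\sum_{m<j\le n}X_je_j\Big|.$$
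Apply Lemmas 4.1 and 4.3(i), with Jensen's inequality for the integral and Theorem 8.3 for the maximum. For $\xi$ as in Lemma 4.3 and $p>2$ we obtain
$$E[U^p;\ \xi\in B]\le C|B|(\det\Sigma)^{-1/2}.\tag{4.4}$$

Cauchy's formula gives $|W(\varepsilon)|\le\sqrt\varepsilon\,U$, and $|\partial W|\le C\varepsilon^{-1/2}U$ on $[\varepsilon,\varepsilon']$. Hence $|Y_m(s)-Y_\alpha|\le C\rho U$ on that interval. Next, (1.1) gives
$$Y_n(s)-Y_m(s)=s\sum_{m<j\le n}X_je_j-s\sum_{m<j\le n}R_jY_{j-1}(s).\tag{4.5}$$
On the cell the right side is at most $2\rho U+2\Lambda\delta^2\max_j|Y_j(s)|$ in norm. It follows that, throughout the cell,
$$|Y_n(s)-Y_\alpha|\le C(\rho U+\delta^2|Y_\alpha|).\tag{4.6}$$
A hit at radius $\rho$ therefore forces $|Y_\alpha|\le C\rho U$, and hence also $|b(m\varepsilon)|\le C\sqrt\varepsilon\,U$. Split according to $2^j\le U<2^{j+1}$ and use (4.4) with $p=d+2$. For $t\ge1$ this gives
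$$P[\text{the cell is hit},\ U\ge t]\le C\sum_{j:\,2^{j+1}>t}2^{-j(d+2)}(2^j\delta)^d\le C\delta^dt^{-2}.\tag{4.7}$$
In particular,
$$P[\text{the cell is hit}]\le C\delta^d\big(1+|b(m\varepsilon)|/\sqrt\varepsilon\big)^{-2}.\tag{4.8}$$
For two cells with corners $\alpha,\beta$, apply the same argument to the sum of their variables $U$, with $p=2d+2$. This gives
$$P[\text{both cells are hit}]\le C\rho^{2d}\big(\det\operatorname{cov}(Y_\alpha,Y_\beta)\big)^{-1/2}.\tag{4.9}$$

*Proof of Theorem* 3.8. Group the times $n\in(N/2,N]$ by the integer part of $\varepsilon^2\rho^{-2}\sum_{j\le n}|X_j|^2$. By Lemma 4.2(i), and since $N\varepsilon^2/\rho^2\ge1$, there are at most $CN\min\{1,\varepsilon^2/\rho^2\}$ groups.

Consider a group with first time $m$. Cut $[\varepsilon,2\varepsilon]$ at the points $(1+j\delta)\varepsilon$, $j\ge0$. Cut it also at each $s$ for which the arc $\{b(t):t\ge ms\}$ has length $i\rho$, $i=1,2,\dots$. That length is at most $C|b(ms)|$, so $|b(ms)|\ge ci\rho$ at such a cut.

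A resulting rectangle whose corner is not admissible contains no admissible pair. The others are cells with $\Lambda=4$, by Lemma 4.2(iv). By (4.8), their hitting probabilities sum to at most
$$C\delta^d\Big(\delta^{-1}+\sum_{i\ge1}(1+ci\delta)^{-2}\Big)\le C\delta^{d-1}.$$
Multiplying by the number of groups gives $CN\psi(\varepsilon,\rho)$. ∎

## 5. Proof of Theorem 3.9.

A *steady rectangle* is a set $[n_1,N]\times[\varepsilon_1,N^{-1/2}]$ with $n_1\varepsilon_1\ge a_1\log N$. For large $N$ its pairs are admissible and settled, by Lemma 4.2(i) and (4.3).

**LEMMA 5.1** (proved in section 7). *Let $\alpha=(n,\varepsilon)$ and $\beta=(n',\varepsilon')$ lie in a steady rectangle, with $n\le n'$, and put $\Delta\triangleq|\varepsilon-\varepsilon'|/(\varepsilon+\varepsilon')$. Then, uniformly as $N\to\infty$,*
$$E[Z_n(z)Z_n(w)^\top]=\frac{zw}{z+w}\,(I+o(1))\qquad\forall\,z\in\mathcal D_\varepsilon,\ w\in\mathcal D_{\varepsilon'},\tag{5.1}$$
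$$\det\operatorname{cov}(Y_\alpha,Y_\beta)\ge c\,(\varepsilon\varepsilon')^d\big(\Delta^2+1-|\Phi_{n',n}(\varepsilon')|^2\big)^d.\tag{5.2}$$

Put $\rho=x\rho_N$, and choose *base gains* as follows.

- If $d\notin\{4,5\}$, take the single gain $\varepsilon=2a_1(1+x)N^{-1}\log N$.
- If $d=4$, take the single gain $\varepsilon=\rho$.
- If $d=5$, take all gains $\varepsilon=4^{-i}$ in $[N^{-4/5},N^{-3/5}]$.

For each base gain put $\delta=\rho/\sqrt\varepsilon=o(1)$ and $k=\lceil\rho^2/\varepsilon^2\rceil=o(N/\log N)$. Form a grid from the gains $(1+j\delta)\varepsilon\in[\varepsilon,2\varepsilon]$ and every $k$th element of $\mathcal T\cap(N/2,N]$. All these grids lie in one steady rectangle. Let $S_N$ be the number of grid pairs $\alpha$ for which the event $A_\alpha\triangleq\{|Y_\alpha|\le\rho\}$ occurs.

*The mean.* The coefficients of the $e_j$ in $Z_n(s)/\sqrt s$ are at most $(sM_N)^{1/2}=o(1)$. Let $B_\rho$ be the ball of radius $\rho$. By Lemma 4.3(ii), (4.3) and (5.1), a grid pair $\alpha=(n,s)$ satisfies
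$$P(A_\alpha)=(1+o(1))\,|B_\rho|\,(\pi s)^{-d/2}.\tag{5.3}$$
Each base gain therefore contributes at least $c(N/k)\delta^{d-1}\ge cN\psi(\varepsilon,\rho)$ to $\mu_N$. Up to a constant, the total is at least
$$x(1+x)^{-1/2},\qquad x^2(1+x)^{-1},\qquad x^{3/2},\qquad x^2,\qquad x^{d-3}(1+x)^{(5-d)/2}$$
for $d=2,3,4,5$ and $d\ge6$, respectively. This proves the bound on $\mu_N$.

*Distant pairs.* Let $\alpha=(n,s)$ and $\beta=(n',s')$ be grid pairs with $n'-n\ge N/\sqrt{\log N}$. Then
$$E[Z_{n'}(s')Z_n(s)^\top]=\Phi_{n',n}(s')\,E[Z_n(s')Z_n(s)^\top].$$
By Lemmas 4.1 and 4.2(ii) this has norm at most $3d\sqrt{ss'}\,e^{-\lambda s'(n'-n)}=o(\sqrt{ss'})$. Lemma 4.3(ii), in dimension $2d$, gives
$$P(A_\alpha\cap A_\beta)=(1+o(1))P(A_\alpha)P(A_\beta).$$
The same argument applies when $\beta$ belongs to a grid for $N'\ge4N$, since then $s'(n'-n)\ge c\log N'$. This proves the last assertion of the theorem, and shows that distant pairs contribute at most $(1+o(1))\mu_N^2$ to $ES_N^2$.

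*Close pairs.* Fix $\alpha$, and consider $\beta\ne\alpha$ with $0\le n'-n<N/\sqrt{\log N}$. These times form a vanishing fraction of each grid, so $\sum_\beta P(A_\beta)=o(\mu_N)$.

If $\alpha$ and $\beta$ have different base gains, then $\Delta\ge1/3$. Lemma 4.3(i) and (5.2) give $P(A_\alpha\cap A_\beta)\le CP(A_\alpha)P(A_\beta)$.

Otherwise, let $\beta$ be $i$ grid steps later in time and $j$ grid steps away in gain. By Lemma 4.2(ii), the last bracket in (5.2) is at least $c\min\{1,ik\varepsilon+j^2\delta^2\}$. With $\nu\triangleq k\varepsilon^2/\rho^2\ge\max\{1,\varepsilon^2/\rho^2\}$ we get
$$P(A_\alpha\cap A_\beta)\le CP(A_\alpha)\big[P(A_\beta)+(i\nu+j^2)^{-d/2}\big].$$
The last term, summed over $(i,j)\ne(0,0)$, is at most
$$C+C\nu^{-(d-1)/2}\sum_{i=1}^Ni^{-(d-1)/2}.$$
This is bounded if $d\ge4$. For $d=3$ it is at most $C+C(\rho/\varepsilon)^2\log N$, and for $d=2$ at most $C+C(\rho/\varepsilon)\sqrt N$. By the choice of $\varepsilon$, both are bounded independently of $x$. Close pairs and the diagonal thus contribute at most $o(\mu_N^2)+C\mu_N$. ∎

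## 6. Proof of Theorem 3.3.

Let $D_N(J)$ be the minimum in (1.2) restricted to the gains $N^{-t}$, $t\in J$. We shall show that, for disjoint closed intervals $J_1,J_2\subset(1/2,1)$ and $x_1,x_2>0$,
$$P\big[D_N(J_1)>x_1\rho_N,\ D_N(J_2)>x_2\rho_N\big]\to\exp\big\{-2\bar c\,(x_1^2|J_1|+x_2^2|J_2|)\big\}.\tag{6.1}$$

This is enough. Indeed, $\psi=\min\{\rho^4/\varepsilon^2,\rho^2\}$ when $d=5$. Apply Lemma 3.7 and Theorem 3.8 on the blocks used for (3.2), at radius $x\rho_N$. Exponents $t\notin(1/2,1)$ produce a hit with probability $o(1)$. Exponents in an interval $J$ do so with probability at most $Cx^2|J|+o(1)$.

Given $t_0\in(1/2,1)$, it then follows from (6.1) that the minima over $t\le t_0$ and $t>t_0$, divided by $\rho_N$ and squared, converge jointly to independent exponential variables. Their rates are $2\bar c(t_0-1/2)$ and $2\bar c(1-t_0)$. Hence
$$P\big[D_N>x\rho_N,\ \hat\varepsilon_N\ge N^{-t_0}\big]\to(2t_0-1)e^{-\bar cx^2},$$
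which is the theorem.

To prove (6.1), choose $\eta>0$ with $J_1\cup J_2\subset[1/2+2\eta,1-2\eta]$, and put $h=\lfloor N^{1-\eta}\rfloor$. By (3.2), times below $h$ may be ignored. The remaining pairs lie in a steady rectangle. Write $\rho=x_1\rho_N$ or $x_2\rho_N$, according to the range in which the gain lies.

Fix an integer $L$. Divide each range into columns by $\varepsilon_{l+1}=\varepsilon_l+L\rho\sqrt{\varepsilon_l}$, and put
$$\delta_l=\rho/\sqrt{\varepsilon_l},\qquad k_l=\lceil\rho^2/\varepsilon_l^2\rceil\in[N^{3\eta},N^{1-2\eta}].$$
Divide column $l$ into *tiles* of $Lk_l$ time steps. Each tile consists of $L^2$ *units*, having $k_l$ steps and width $\rho\sqrt{\varepsilon_l}$. By Lemma 4.2(i) and (4.3), tiles and units are cells, and for units $\Lambda$ does not depend on $L$.

Column $l$ contains $(1+o(1))N/(Lk_l)$ tiles, and $\delta_l^5/k_l\sim\delta_l\rho^2$. Over a range $J$ we have $\sum_lL\delta_l\sim|J|\log N$. Consequently
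$$\sum_{\text{tiles}}\delta^5\to L^{-2}(x_1^2|J_1|+x_2^2|J_2|).\tag{6.2}$$
Tiles cut short by the boundary contribute $o(1)$ to this sum, so by (4.8) we may discard them.

*Step 1: one tile.* For a tile with corner $\alpha=(m,\varepsilon)$, put
$$F(t,s)\triangleq\rho^{-1}\big[Y_{m+\lfloor tk\rfloor}(\varepsilon+s\rho\sqrt\varepsilon)-Y_\alpha\big],\qquad 0\le t,s<L.$$
Cauchy's formula gives $|\partial^2W|\le C\varepsilon^{-3/2}U$ on the tile. Together with (4.3), (4.5) and (4.6), this shows that, uniformly on the tile,
$$F(t,s)=s\sqrt\varepsilon\,\partial Z_m(\varepsilon)+\frac\varepsilon\rho\sum_{m<j\le m+tk}X_je_j+o(1)\big(U+|Y_\alpha|/\rho\big).\tag{6.3}$$

Differentiating (5.1) by Cauchy's formula, we see that the covariance of $(Z_m(\varepsilon)/\sqrt\varepsilon,\ \sqrt\varepsilon\,\partial Z_m(\varepsilon))$ tends to
$$\begin{pmatrix}I/2&I/4\\I/4&I/4\end{pmatrix}.$$
Under the corresponding normal law the first component has density $\pi^{-5/2}$ at $0$. Given that it vanishes, the second component is distributed as $G/\sqrt8$, with $G$ standard normal in $\mathbb R^5$. The coefficients of the $e_j$ are $O((\varepsilon M_N)^{1/2})$, so Lemma 4.3(ii) applies.

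The sum in (6.3) is independent of both components. By Lemma 4.2(i) and the invariance principle under Lindeberg's condition, the second term of (6.3) converges to $\bar R^{1/2}B(t)$, where $B$ is a standard Brownian motion independent of $G$.

Now fix $T$, and restrict the measure $\delta^{-5}P$ to $\{|Y_\alpha|\le T\rho\}$. By (4.4), the remainder in (6.3) tends to zero in this measure. Thus $(Y_\alpha/\rho,F)$ converges weakly to the product of $\pi^{-5/2}$ times Lebesgue measure on $B_T$ and the law of $\bar R^{1/2}B(t)+sG/\sqrt8$.

A hit occurs when $-Y_\alpha/\rho$ is within distance $1$ of the range of $F$. The points at distance exactly $1$ from a compact set have measure zero. By (4.7), hits with $|Y_\alpha|>T\rho$ have probability $O(\delta^5T^{-2})$. Letting $T\to\infty$, we obtain, uniformly over tiles,
$$P[\text{the tile is hit}]=(1+o(1))\,\pi^{-5/2}\delta^5H(L).\tag{6.4}$$
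Here $H(L)$ is the expected volume of the unit neighborhood of the set $\{\bar R^{1/2}B(t)+sG/\sqrt8:0\le t,s\le L\}$.

Put $u=G/|G|$. The projection of this neighborhood on $u^\perp$ is a four-dimensional Wiener sausage. Given $u$, its expected volume is $(\kappa(u)+o(1))L$ by Theorem 8.5. By subadditivity its volume has second moment $O(L^2)$, uniformly in $u$. The fiber above each point of the sausage has length between $L|G|/\sqrt8$ and
$$L|G|/\sqrt8+2+2\max_{t\le L}|\bar R^{1/2}B(t)|.$$
Since $|G|$ is independent of $u$ and $E|G|/\sqrt8=4/(3\sqrt\pi)$, we conclude that
$$\lim_{L\to\infty}\pi^{-5/2}L^{-2}H(L)=\frac{4\bar\kappa}{3\pi^3}=2\bar c.\tag{6.5}$$

*Step 2: two tiles.* Call two tiles *neighbors* if their time intervals are at distance at most $h$. By (6.4), the products of hitting probabilities, summed over pairs of neighbors, give $O(h/N)$. We next bound the sum of the joint hitting probabilities over pairs of distinct neighbors.

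Let $q,q'$ be units with corners $(n,\varepsilon)$ and $(n',\varepsilon')$. If $\varepsilon'/\varepsilon\notin[1/2,2]$, then (4.9) and (5.2) bound their joint hitting probability by $C\delta_q^5\delta_{q'}^5$. Otherwise put
$$r\triangleq\rho_N^{-2}\big[\,|n-n'|\varepsilon^2+(\varepsilon-\varepsilon')^2/\varepsilon\,\big].$$
We claim that
$$P[q\text{ and }q'\text{ are hit}]\le C\delta_q^5\big[\delta_{q'}^5+(1+r)^{-5/2}\big].\tag{6.6}$$
For $r\le2$ this follows from (4.8). For $r>2$, one of the two terms of $r$ is at least $r/2$. If it is the second, then $\Delta^2\ge c\delta_q^2r$. If it is the first, then $|n-n'|\ge N^\eta$, and Lemma 4.2(iii) applies. In both cases the last bracket in (5.2) is at least $c\min\{1,\delta_q^2r\}$, and (4.9) gives (6.6).

The terms $\delta_q^5\delta_{q'}^5$ sum to $O(h/N)$ over neighbors. For fixed $q$ and $t\ge1$, at most $Ct^{3/2}$ units $q'$ with $\varepsilon'/\varepsilon\in[1/2,2]$ have $r\le t$. Hence the sum of $(1+r)^{-5/2}$ over these units is at most $C$, and the sum over those with $r\ge t$ is at most $C/t$.

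If $q$ is at least $\sqrt L$ units from the boundary of its tile, then $r\ge c\sqrt L$ for every such $q'$ in another tile. The remaining units $q$ form a fraction $O(L^{-1/2})$ of their tile. Finally, $\sum_q\delta_q^5\le C$ by (6.2). The joint hitting probabilities of distinct neighbors therefore sum to at most $CL^{-1/2}+o(1)$, with $C$ independent of $L$.

*Step 3: Poisson approximation.* On a tile with first time $m$, replace $Y_n(s)$ by $Z_{n,m-h}(s)$. The difference is $\Phi_{n,m-h}(s)Y_{m-h}(s)$. By Lemmas 4.1 and 4.2(iii), its norm is at most
$$e^{-cN^\eta}\Big(|v|+\sum_{j\le N}|X_j||e_j|\Big).$$
This is at most $\rho_N/N$, except on an event whose probability is smaller than any power of $N$. The number of tiles is at most a power of $N$. Moreover, Steps 1 and 2 are unaffected if the radius is multiplied by $1+o(1)$ while the tiles are kept fixed. So those steps hold for the modified hitting indicators, and by (6.2) and (6.4) the expected number of indicators changed by the modification is $o(1)$.

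Each modified indicator is independent of the family of indicators of its non-neighbors. Theorem 8.4, with (6.2) and (6.4), now shows that the left side of (6.1) is within $CL^{-1/2}+o(1)$ of
$$\exp\big\{-\pi^{-5/2}L^{-2}H(L)\,(x_1^2|J_1|+x_2^2|J_2|)\big\}.$$
Let $N\to\infty$ and then $L\to\infty$, and use (6.5). ∎

## 7. Proofs of technical lemmas.

*Proof of Lemma* 4.1. We have $(I-zR_j)(I-wR_j)=I-(z+w-zw|X_j|^2)R_j$, and (4.1) follows by telescoping. Take $w=\bar z$. If $\varepsilon|X_j|^2\le1$ and $z\in\mathcal D_\varepsilon$, then
$$2\operatorname{Re}z-|z|^2|X_j|^2\ge(\varepsilon^2-|z-\varepsilon|^2)/\varepsilon\ge3\varepsilon/4.\tag{7.1}$$
Thus $|\Phi_{n,m}(z)|\le1$. Taking traces gives $\sum_j|u_{n,j}(z)|^2\le4d/(3\varepsilon)$, whence $E|Z_{n,m}(z)|^2\le3d\varepsilon$. For $z=w=\varepsilon$ the coefficients in (4.1) are at most $2\varepsilon$, which gives (4.2). ∎

*Proof of Lemma* 4.2. The first bound in (i) is the ergodic theorem. The others follow from (C1), Markov's inequality with large $p$, and the Borel–Cantelli lemma.

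For (ii) and (iii), suppose that a block $(m,n]$ satisfies $\sum R_j\ge t_1I$ and $\sum|X_j|^2\le t_2$. For a unit vector $x\in\mathbb C^d$, put $y_j=X_j^\top\Phi_{j-1,m}(z)x$. By (7.1),
$$1-|\Phi_{n,m}(z)x|^2\ge\tfrac{3\varepsilon}4\sum_j|y_j|^2.$$
Also $X_j^\top x=y_j+z\sum_{m<i<j}(X_j^\top X_i)y_i$, so that $t_1\le(1+2\varepsilon t_2)^2\sum_j|y_j|^2$. Hence
$$|\Phi_{n,m}(z)|^2\le1-\frac{3\varepsilon t_1}{4(1+2\varepsilon t_2)^2}.\tag{7.2}$$

By (C1) we can choose $k_0$ and $t_2$ so that, with positive probability, a block of length $k_0$ satisfies these two conditions with $t_1=1$. Call such a block *exciting*. By the ergodic theorem there is a nonrandom $c_0>0$ such that, a.s., $(0,k]$ contains at least $c_0k$ disjoint exciting blocks for all large $k$. With (7.2) this gives the bound on $\Phi_{n,0}$.

Call $m$ *regular* if $(m,m+k]$ contains at least $c_0k$ disjoint exciting blocks for every $k\ge k_1$. For large $k_1$ this event has positive probability, so the regular times have a positive asymptotic density. Let $\mathcal T$ be a maximal set of regular times with gaps of at least $k_1$. This proves (ii).

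For (iii), split $(m,n]$ into blocks of lengths $k\in[N^\eta,3N^\eta]$. By (i), each block satisfies the two conditions with $t_1=ck$ and $t_2=Ck$. As $\varepsilon t_2\le3C$, (7.2) gives the result.

For (iv), (4.3) allows us to assume $\varepsilon\le2a_1N^{-1}\log N$. By (ii), $|\Phi_{n,0}(\varepsilon)|\le1/2$ for large $N$. Put $Q=I-z\bar R$ and $V_j=\sum_{i\le j}(R_i-\bar R)$. Summation by parts gives
$$\begin{aligned}\Phi_{n,0}-Q^n&=-z\sum_{j=1}^n\Phi_{n,j}(R_j-\bar R)Q^{j-1}\\&=-zV_nQ^{n-1}-z^2\sum_{j=1}^{n-1}\Phi_{n,j+1}(V_j\bar R-R_{j+1}V_j)Q^{j-1}.\end{aligned}$$
Here $|Q|\le e^{-c\varepsilon}$. Using this for $j>N/4$, and (iii) for $j\le N/4$, we find that $|Q^{n-1}|$ and all the products $|\Phi_{n,j+1}||Q^{j-1}|$ are at most $CN^{-c}$. By (i), with $\eta<c$, the displayed difference is $o(N^{-1/2})$. Finally, $|Q^n-e^{-nz\bar R}|\le Cn|z|^2=o(N^{-1/2})$. Since $N^{-1/2}=o(\sqrt\varepsilon)$, the pair is settled. ∎

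*Proof of Lemma* 4.3. (i) It suffices to treat real scalar $\ell$ with $\sum c_j^2=1$. Let $t=\pm1/(2K)$. By (C2), $1\le Ee^{tc_je_j}\le e^{Cc_j^2}$. Thus $Ee^{t\ell}\le C$, which gives the first bound.

Under the probability measure proportional to $e^{t\ell}\,dP$, the $e_j$ remain independent, and their densities are bounded by $K$. The matrix with columns $\Sigma^{-1/2}w_j$ has orthonormal rows. Theorem 8.1 therefore gives
$$E[e^{t\ell};\ \xi\in B]\le C|B|(\det\Sigma)^{-1/2}.$$
Now use $|\ell|^p\le C(e^{t\ell}+e^{-t\ell})$.

(ii) We may take $\Sigma=I$ and $0<|w_j|\le1/2$. The characteristic function $\phi$ of $e_1$ is square integrable and satisfies $|\phi(s)|\le\exp(-c\min\{s^2,1\})$. Hence $\int|\phi|^q\le Cq^{-1/2}$ for $q\ge2$. By Theorem 8.2,
$$\int_{\mathbb R^m}\prod_j|\phi(w_j^\top t)|^{1/2}dt\le\prod_j\Big(\int_{\mathbb R}|\phi(|w_j|s)|^{1/(2|w_j|^2)}ds\Big)^{|w_j|^2}\le C^m.$$
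For $|t|\ge T$ we have $\sum_j\min\{(w_j^\top t)^2,1\}\ge\min\{T^2,1/\max_j|w_j|^2\}$. Therefore
$$\int_{|t|\ge T}\prod_j|\phi(w_j^\top t)|\,dt\le C^m\exp\big(-c\min\{T^2,1/\max_j|w_j|^2\}\big).$$
On bounded sets the characteristic function of $\xi$ converges to $e^{-|t|^2/2}$, by Lindeberg's theorem. So it converges in $L^1$, and Fourier inversion finishes the proof. ∎

*Proof of Lemma* 3.7. (i) Fix $n$, and let $V=\operatorname{span}(X_1,\dots,X_n)$. Then $Y_n(\varepsilon)\in v+V$ and $Y_n(0)=v\ne0$. If $v\notin V$ there is nothing to prove. Otherwise $\dim V\ge2$, by (C3) and stationarity.

The vectors $u_{n,j}(\varepsilon)$ span $V$, because $u_{n,j}(\varepsilon)\in X_j+\operatorname{span}(X_{j+1},\dots,X_n)$. By Lemma 4.3(i), $Y_n(\varepsilon)$ has a density on $V$ which is bounded uniformly for $\varepsilon$ in a compact interval of $(0,\infty)$. Suppose that $Y_n$ vanishes somewhere in this interval and that $|\partial Y_n|\le T$ on it. Then $|Y_n|\le Ts$ at some point of a grid of mesh $s$. This has probability $O(s^{\dim V-1})$. Let $s\to0$, and then $T\to\infty$.

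(ii) For large $N$ the gains in question satisfy $\varepsilon M_N\le1/2$. If $a$ is small enough, Lemma 4.2(i) gives
$$|\Phi_{n,0}(\varepsilon)v|\ge|v|\prod_{j\le n}(1-\varepsilon|X_j|^2)\ge|v|e^{-C\varepsilon N}\ge|v|N^{-1/4}.$$
By Cauchy's formula and Lemmas 4.1 and 4.3(i), the supremum of $|Z_n|$ over $[3\varepsilon/4,\varepsilon]$ has $L^p$ norm at most $C\sqrt\varepsilon$. Sum over $n\le N$ and $\varepsilon=(3/4)^iaN^{-1}\log N$, $i\ge0$. The probability that $|Z_n(\varepsilon)|>N^{-1/3}$ anywhere in the stated range is then at most $CN^{1+p/3}(N^{-1}\log N)^{p/2}$. This is summable for large $p$, and the Borel–Cantelli lemma applies. ∎

*Proof of Lemma* 5.1. By (4.1),
$$E[Z_n(z)Z_n(w)^\top]=\frac{zw}{z+w}\Big[I-\Phi_{n,0}(z)\Phi_{n,0}(w)^\top+zw\sum_{j\le n}|X_j|^2u_{n,j}(z)u_{n,j}(w)^\top\Big].$$
The second term in brackets is $o(1)$ by (4.3). By Lemma 4.1 and the Cauchy–Schwarz inequality, the third has norm at most $3dM_N\sqrt{\varepsilon\varepsilon'}=o(1)$. This proves (5.1).

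Let $\Gamma_0$ be the error covariance of the best linear predictor of $Z_n(\varepsilon')$ from $Z_n(\varepsilon)$. For the exact kernel $zw(z+w)^{-1}I$ it would equal $\frac12\varepsilon'\Delta^2I$. We claim that
$$\Gamma_0=\tfrac12\varepsilon'\Delta^2(I+o(1)).$$
If $|\varepsilon'-\varepsilon|>\varepsilon/4$, then $\Delta\ge1/9$, and the claim follows directly from (5.1). If $0<|\varepsilon'-\varepsilon|\le\varepsilon/4$, consider
$$\frac{Z_n(\varepsilon)}{\sqrt\varepsilon}\qquad\text{and}\qquad\sqrt\varepsilon\,\frac{Z_n(\varepsilon')-Z_n(\varepsilon)}{\varepsilon'-\varepsilon}.$$
By Cauchy's formula, both are averages of $Z_n(z)/\sqrt\varepsilon$ over the boundary of $\mathcal D_\varepsilon$, with bounded weights. Their joint covariance is therefore within $o(1)$ of the one given by the exact kernel. For that kernel, the prediction error of the second from the first has covariance $\frac12\varepsilon\varepsilon'(\varepsilon+\varepsilon')^{-2}I\ge I/9$. The claim follows. It is trivial when $\varepsilon'=\varepsilon$.

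Write $\Phi=\Phi_{n',n}(\varepsilon')$. Then $Y_\beta=\Phi Y_n(\varepsilon')+Z_{n',n}(\varepsilon')$, and the last term is independent of $e_1,\dots,e_n$. By (4.2), the error covariance for predicting $Y_\beta$ from $Y_\alpha$ is at least
$$\tfrac14\varepsilon'\Delta^2\Phi\Phi^\top+\tfrac12\varepsilon'(I-\Phi\Phi^\top)\ge\tfrac14\varepsilon'\big(\Delta^2+1-|\Phi|^2\big)I.$$
Multiplying its determinant by $\det\operatorname{cov}Y_\alpha\ge(3\varepsilon/8)^d$ gives (5.2). ∎

## 8. Useful results.

The first two results are used for Lemma 4.3, the third for (4.4), and the last two in section 6.

**THEOREM 8.1** (Rudelson and Vershynin [19]). *If a random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection on any $m$-dimensional subspace has a density bounded by $(CK)^m$, where $C$ is an absolute constant.*

**THEOREM 8.2** (the Brascamp–Lieb inequality in the form of Ball [2]). *Let $u_j$ be finitely many unit vectors in $\mathbb R^m$, and let $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I$. Then, for integrable $g_j\ge0$,*
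$$\int_{\mathbb R^m}\prod_jg_j(u_j^\top t)^{c_j}\,dt\le\prod_j\Big(\int_{\mathbb R}g_j\Big)^{c_j}.$$

**THEOREM 8.3** (Móricz [17]). *Let $p>2$, let $\xi_1,\dots,\xi_n$ be random vectors in $\mathbb R^d$, and let $t_j\ge0$. If $E|\sum_{j=i}^l\xi_j|^p\le(\sum_{j=i}^lt_j)^{p/2}$ for all $i\le l$, then*
$$E\max_{l\le n}\Big|\sum_{j\le l}\xi_j\Big|^p\le C_{p,d}\Big(\sum_{j\le n}t_j\Big)^{p/2}.$$

**THEOREM 8.4** (Arratia, Goldstein and Gordon [1]). *Let $I_i$ be finitely many indicators with means $p_i$. Suppose that each $I_i$ is independent of $\{I_j:j\notin\mathcal N_i\}$, where $i\in\mathcal N_i$. Then*
$$\Big|P\Big[\sum_iI_i=0\Big]-e^{-\sum_ip_i}\Big|\le\sum_i\sum_{j\in\mathcal N_i}p_ip_j+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}E[I_iI_j].$$

**THEOREM 8.5** (Spitzer; see Getoor [9] and Le Gall [10]). *Consider Brownian motion in $\mathbb R^m$, $m\ge3$, with nonsingular covariance $Q$ per unit time. The expected volume of the unit neighborhood of its path up to time $t$, divided by $t$, converges to*
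$$\inf\Big\{\tfrac12\int(\nabla\varphi)^\top Q\,\nabla\varphi:\ \varphi\in C_c^\infty(\mathbb R^m),\ \varphi\ge1\text{ on the unit ball}\Big\}.$$

The last theorem is usually stated for $Q=I$ and an arbitrary compact set. The form above follows by a linear change of variables. For the invariance principle and the facts on weak convergence used in section 6, see [4].
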